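# Twelve Is the Critical Dimension for Non-Convex Minimization Under Unbounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blum–Gladyshev (BG-0) condition lets the variance of a stochastic gradient grow quadratically with the distance from the initial point. Fazla, Kaya, Upadhyay and Hashemi showed that finding an $\epsilon$-stationary point of a smooth function then takes $\Theta(\epsilon^{-6})$ queries. Their lower bound needs a dimension that grows polynomially in $1/\epsilon$. We determine exactly the fixed dimensions in which it holds. For every $d\ge12$, it holds against all randomized algorithms, with the same dependence on every parameter and no logarithmic loss. For every $d\le11$, it fails: a randomized method, SIFT, uses $O(\epsilon^{-6+\eta})$ queries for an absolute constant $\eta>0$. The same threshold governs the $\epsilon^{-4}$ rate of SGD under bounded variance.

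## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth, possibly non-convex, and accessible only through noisy gradients. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

**Assumption 1 (BG-0 Stochastic Oracle).** A query at $x$ uses fresh randomness and returns only a vector $\widetilde\nabla f(x)$, which satisfies
$$\mathbb E\widetilde\nabla f(x)=\nabla f(x),\qquad \mathbb E\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le B_v^2\|x-x_0\|^2+b_v^2 .$$

**Assumption 2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

Let $\mathfrak m_d(\epsilon)$ be the least worst-case expected number of queries of a randomized algorithm that reaches the goal under these assumptions. For unrestricted dimension, Theorem 1 of Fazla et al. [1] gives the lower bound $\Omega(B_v^2L\Delta^3\epsilon^{-6}+b_v^2L\Delta\epsilon^{-4})$. Their Theorem 3 shows that dynamically batched SGD uses $O(\epsilon^{-6})$ queries in expectation.

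Their hard instance has at least of order $L\Delta/\epsilon^2$ coordinates. It therefore leaves open whether SGD is optimal on any given space $\mathbb R^d$ as $\epsilon\to0$.

### 1.1 Contributions

We answer this question for every $d$.

- **Lower Bound in Dimension Twelve:** The full bound of [1, Theorem 1] holds for all $d\ge12$ (Theorem 1).
- **Polynomial Speedup up to Dimension Eleven:** For all $d\le11$, the exponent $6$ can be strictly reduced (Theorem 2). This is the main technical result.
- **Exact Threshold:** Consequently, SGD has the optimal rate if and only if $d\ge12$, under both BG-0 noise and bounded variance (Corollary 3).

The constant $\eta$ comes from a compactness argument and is not explicit. We do not determine the optimal exponents for $d\le11$.

**Notation:** $B(x,r)$ is a closed ball, $a_+=\max\{a,0\}$, and $C$ is a positive constant that may change between occurrences.

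## 2 Related Work

**Variance assumptions.** Under bounded variance, SGD uses $O(\epsilon^{-4})$ queries [2], which is optimal in high dimension [3]. Under BG-0, the rate $\epsilon^{-6}$ of [1] is also attained by normalized momentum [4]. We borrow Bernoulli masking from [3], and the initial stretch that forces travel into a noisy region from [1].

**Lower bounds in fixed dimension.** For exact value-and-gradient queries, Zhou, Liu and Suzuki [5] prove $\Omega(\epsilon^{-2})$ when $d\ge7$. Ou, Paudice and Wang [6] prove $\widetilde\Omega(\epsilon^{-2})$ when $d\ge6$. These bounds contain no noise factor.

Our hard function has the architecture of [5]: a random curve through nested flat regions, with hidden exits as in [5, 6]. Our progress argument parallels the candidate queries of [5]. With noise, steep features are cheaper to detect, so we must control squared gradients as well as hitting probabilities.

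**Algorithms in fixed dimension.** Grid search and flow trapping go back to [7, 8], and sampling before local descent goes back to Aldous [9]. The closest work is [6], which beats gradient descent for $d\le5$ with exact queries. Vertex rounding, exploration of low cells, random thinning of boxes, and the distinction between clustered and spread-out iterates all appear there.

Our additional ingredients are random planes, exploration controlled by Hausdorff content, and an extremal argument across scales. The hitting estimate for planes is the classical second-moment argument for projections; see [10].

## 3 Lower Bound in Dimension Twelve with BG-0 Oracle

**Theorem 1 (Lower Bound for $d\ge12$).** There is an absolute constant $c>0$ such that, for all $d\ge12$, $L,\Delta>0$, $B_v,b_v\ge0$ and $0<\epsilon\le c\sqrt{L\Delta}$,
$$\mathfrak m_d(\epsilon)\ge c\left(\frac{B_v^2L\Delta^3}{\epsilon^6}+\frac{b_v^2L\Delta}{\epsilon^4}+\frac{L\Delta}{\epsilon^2}\right).$$

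Appendix A contains the proof. One coordinate acts as time, and the function decreases along a random curve in the other eleven. The curve passes through nested rooms. To skip ahead, an algorithm must detect either a later room or the exit of the current one. The oracle reveals each feature with probability proportional to a bound on its squared gradient, and eleven transverse coordinates make both shortcuts too expensive.

## 4 Let's SIFT!

We now describe Sieved Iterates with Flow Tracking (SIFT). Add dummy coordinates so that $d=11$. Rescale lengths by $\epsilon/(5L)$ and gradients by $\epsilon/5$. Then $f$ is $1$-smooth, $x_0=0$, the gap is at most $T=25L\Delta/\epsilon^2$, and it suffices to find $\|\nabla f\|\le4$ with high probability.

All queries will lie within $O(T)$ of the origin, where the variance is at most
$$\sigma^2=C\left(T+b_v^2\epsilon^{-2}+B_v^2\Delta^2\epsilon^{-4}\right).$$
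One unit of *cost* is $\sigma^2$ queries.

Every unspecified parameter below is a uniformly random power of two. Lengths and accuracies range over $[1,\sqrt T]$, and other parameters over $[1,T^6]$. Sides of cubes are rounded to powers of two.

**Gradient steps.** Estimate the gradient to accuracy $1$. If the estimate has norm at most $3$, halt the whole algorithm and output the current point. Otherwise move distance $1$ against the estimate. This decreases $f$ by at least $3/2$.

**Testing cells.** For $\xi$ uniform in $[0,1]$, the variable $\langle\widetilde\nabla f(u+\xi(v-u)),v-u\rangle$ is an unbiased estimate of $f(v)-f(u)$. Values and levels can therefore be measured relative to an anchor point.

A *cell* is a closed dyadic cube. To *test* a cell of side $w$, estimate $f$ at its vertices to accuracy $w^2$. A vertex is *low for $\ell$* if its estimate is at most $\ell+3w^2$. A cell is low if one of its vertices is low.

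**Planes.** To *throw $\kappa$-planes* through $B(u,\rho)$, draw $\lceil\rho^9\kappa^{-1}\log^3T\rceil$ independent affine $2$-planes. Each has a uniform direction, and its offset from $u$ is uniform in the orthogonal $9$-ball of radius $2\rho$. A cell of side $w$ is *probed* if it lies within distance $w$ of a plane.

SIFT uses five routines.

**Sieve$(u,\rho,\ell,a,\kappa)$.** Throw $\kappa$-planes through $B(u,\rho)$. Starting at side $\rho$, test the probed cells that meet this ball, keep those that are low for $\ell$, and subdivide them. At side $\sqrt a$, return the low vertices.

**Search$_J(u,\ell,a)$.** Choose one of three modes at random, using only the first if $J=0$.

1. Return the output of Sieve$(u,\rho,\ell,a,\kappa)$.
2. Run Sieve$(u,\rho,\ell+b,b,\kappa)$, and list the cells of side $\rho'$ within distance $5\rho'$ of its output.
3. List all cells of side $\rho'$ that meet $B(u,\rho)$.

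In modes 2 and 3, keep each listed cell with probability $1/M$. Call Search$_{J-1}(\cdot,\ell,a)$ at the center of each kept cell, with a common cost limit per call. Return all points found.

**Explore$(p,a,\rho)$.** Maintain a set $E$ of cells of side $w=\sqrt a$, each of *mass* $w^9$. Start with a cell containing $p$. A dyadic cube of side $s$ is *full* if it contains mass $s^9$. The *hull* is the union of the full cubes.

Whenever a cube becomes full, test all cells of side $w$ that meet its boundary. While some tested cell is low for $f(p)$, meets $B(p,\rho)$, and is not contained in the hull, add one such cell to $E$. The exploration is *complete* when none remains.

**Walk$(p)$,** with parameters $H,m$. Take $10H$ gradient steps from $p$ to a point $p_1$. In round $i\le m$, run Explore$(p_i,H,20H)$. Abort if its mass reaches $H^{6.289}$, or if $E$ occupies $H^{1.4}$ cells of side $H^{0.71}$.

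After a complete exploration, let $p_{i+1}$ be a tested vertex with estimate at most $f(p_i)-2H$. If there is none, take gradient steps from $p_i$ until the budget is spent. After $m$ rounds, propose $p_{m+1}$.

**Leap$(p)$,** with parameters $H,m$. Run Explore$(p,H^{1.225},100mH)$, and abort if its mass reaches $H^{7.51}$. Then test the probed cells of side $\sqrt H$ inside the hull, for two choices of planes.

- (a) Throw $H^{6.289}$-planes through the whole ball.
- (b) Consider the cells of side $H^{0.71}$ that contain a cell of $E$ and lie in no full cube. Select each with probability $H^{-1.4}$, and probe it with its own $H^{4.71}$-planes.

Among the vertices tested in (a) and (b), propose the $z$ that minimizes its estimate plus $\|z-p\|/100$.

> **Algorithm 1: SIFT$_n$.** Start at $p=0$ and repeat the following steps.
>
> 1. Draw a budget $\tau$. With probability $1/\tau$, perform steps 2 and 3, abandoning them at total cost $\tau$.
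> 2. Obtain a proposal $z$ from Walk$(p)$, Leap$(p)$ or a search, chosen at random. For a search, draw $J\le n$, $u\in B(p,\rho)$ and $\ell\in[f(p)-H,f(p)]$ uniformly, with $f(p)$ estimated to accuracy $a$ from the anchor $u$. Propose the output of Search$_J(u,\ell,a)$ nearest to $p$.
> 3. Estimate $f(z)-f(p)$ to a random accuracy. Move to $z$ if this certifies $f(z)+\|z-p\|/100\le f(p)$.
> 4. Take one gradient step.

## 5 Upper Bound in Dimension Eleven with BG-0 Oracle

**Theorem 2 (Convergence of SIFT for $d\le11$).** There are absolute constants $n,C,\eta>0$ with the following property. For $d\le11$ and $0<\epsilon\le\sqrt{L\Delta}$, SIFT$_n$ with restarts gives
$$\mathfrak m_d(\epsilon)\le C\left(\frac{B_v^2\Delta^2}{\epsilon^4}+\frac{b_v^2+L\Delta}{\epsilon^2}\right)\left(\frac{L\Delta}{\epsilon^2}\right)^{1-\eta/2}.$$

Appendix B contains the proof. A slow run has many iterates at which no routine helps. The failure of Walk and Leap forces the sublevel sets near these iterates to be large. The failure of Search forces such sets to be hidden inside still larger ones. In dimension eleven, this growth cannot continue across all scales.

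Combining Theorems 1 and 2 with the upper bounds of [1, 2] gives the threshold.

**Corollary 3 (Critical Dimension).** Fix $L,\Delta>0$ and $B_v,b_v\ge0$, and let $\epsilon\to0$.

- If $B_v>0$, then $\mathfrak m_d(\epsilon)=\Theta(\epsilon^{-6})$ for $d\ge12$, and $\mathfrak m_d(\epsilon)=O(\epsilon^{-6+\eta})$ for $d\le11$.
- If $B_v=0<b_v$, the same statements hold with $4$ in place of $6$.

## 6 Conclusion

The $\epsilon^{-6}$ barrier under BG-0 noise holds in a fixed dimension exactly when that dimension is at least twelve. Below twelve, noisy gradients reveal enough about sublevel sets to save a polynomial factor. An explicit value of $\eta$, and the optimal exponents below the threshold, remain to be found.

## Appendix A: Proof of the Lower Bound in Section 3

Unused coordinates reduce the claim to $d=12$. We write points as $(t,y)\in\mathbb R\times\mathbb R^{11}$.

### A.1 The hard function

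**Scales.** Fix a large constant $\tau_*$. For large $T$, choose $J\ge1$ and scales such that
$$\tau_J=T,\qquad\tau_{j+1}=\tau_j^{1.236},\qquad\tau_0\in[\tau_*,\tau_*^{1.236}],\qquad r_j=\tau_j^{0.999/1.236}.$$
Then $\sqrt{\tau_{j+1}}\ll r_j\ll r_{j+1}\ll\tau_j$. Comparing exponents gives
$$\max\left\{\frac{\tau_{j+1}^3r_j^9}{r_{j+1}^{11}},\ \frac{\tau_j^{7.5}}{r_j^{11}},\ \frac{\tau_j\tau_{j+1}^{6.5}}{r_j^{10}r_{j+1}}\right\}\le\tau_j^{-0.006}.\tag{1}$$

**Tree.** A node $v$ of level $j$ is an interval $[s_v,e_v)$ of length $\tau_j$. The root is $[0,T)$. A node consists, in order, of:

- an *opening* of length at least $2r_j$;
- as many consecutive children of level $j-1$ as fit, with none if $j=0$;
- a *closing* of length $4r_{j+1}$.

Since $\sum_{j\ge1}(6r_{j+1}+\tau_{j-1})/\tau_j\le1/2$, there are $n\ge T/(2\tau_0)$ leaves. Number them chronologically.

**Curve.** The root has center $0$. A node $v$ of level $j$, with center $c_v$ and $m$ children, has the sites
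$$c_{v,1}=c_v,\qquad c_{v,i}=c_v+\tfrac{r_j}{8}\left((-1)^i\mathbf e_1+\tfrac12\xi_{v,i}\right)\quad(2\le i\le m+1),$$
where the $\xi_{v,i}$ are independent and uniform in the unit ball. Child $i$ has center $c_{v,i}$ and *destination* $c_{v,i+1}$. Put $c_v^*=c_{v,m+1}$, and write $c_v^+$ for the destination of $v$.

On the opening of $v$, set $\gamma(t)=c_v$. On the closing of a non-root node, set
$$\gamma(t)=c_v^*+\lambda(t-t_v)(c_v^+-c_v^*).$$
Here $t_v$ is independent and uniform in the first quarter of the closing. The function $\lambda$ is the ramp $\min\{1,u_+/r_{j+1}\}$, convolved with a fixed smooth probability density rescaled to $[0,r_j/100]$. From the closing of the root onward, $\gamma=c^*_{\rm root}$.

On the closing of a non-root node, $\|\gamma''\|\le C/r_j$, and the speed on the linear part of the ramp lies in $[1/20,1/2]$. During the children of $v$, we have $\|\gamma-c_v\|\le r_j/4$.

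**Layers.** Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\chi'>0$ on $(1,2)$. For $0\le s\le t$, put $\rho=\sqrt{1+t-s}$ and $h=\|y-\gamma(t)\|$.

A non-root node $v\ni t$ of level $j$ *owns* the layers $s\in[s_{{\rm parent}(v)},s_v)$. For these layers let
$$X=\chi\!\left(\frac{\|y-c_v\|}{\rho+r_j\chi((t-s_v)/r_j)}\right),\qquad\phi=\chi\!\left(1+\frac{e_v-t}{r_{j+1}}\right).$$
Define
$$\chi_s=\begin{cases}\chi(h/\rho)&\text{if $s$ is unowned},\\ X&\text{before the closing of its owner},\\ \chi(h/\rho)\,[1-\phi(1-X)]&\text{during that closing.}\end{cases}$$
These formulas join smoothly. Near $s_v$ we have $X=\chi(h/\rho)$. At the start of the closing, $X>0$ implies $\chi(h/\rho)=1$. At $e_v$, the factor $\phi$ vanishes to all orders.

Put $\beta(u)=\chi(1+u)$. For a small absolute constant $\delta>0$, define
$$f(t,y)=-t+2\int_0^{t_+}\beta(t-s)\Big[1-\big(1-\chi(t/T)\big)(1-\chi_s)\Big]ds+\delta\sqrt{1+\|y\|^2}.$$

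**Lemma 1.** We have $\|\nabla^2f\|\le C$ and $f(-T,0)-\inf f\le3T+1$. Moreover, $\|\nabla f\|\ge\delta/2$ unless $\|y-c^*_{\rm root}\|\le3\sqrt T$.

*Proof.* The gap bound follows from $f\ge-2T$.

For smoothness, consider a factor $\chi(h'/\rho')$, where $h'$ is the relevant distance and $\rho'$ the relevant radius. It varies only when $h'/2\le\rho'\le h'$. There its first derivatives are $O(1/h')$ and its second derivatives are $O(1/h'^2)$. For the motion of $\gamma$, this uses $\rho\le r_j$ for all layers that follow $\gamma$ in a closing of level $j$.

A varying factor has age $t-s\le h'^2$, so its second derivatives integrate to $O(1)$. Cross terms in products, and derivatives of $\phi$, contribute $O(\sqrt{\tau_{j+1}}/r_j+\tau_{j+1}/r_j^2)=O(1)$. Derivatives of $\beta$ and of $\chi(t/T)$ also contribute $O(1)$.

At any point, the $X$-factors of at most one node vary. Indeed, during the children of $v$, its factors vary only for $r_j<\|y-c_v\|<3r_j$, while all deeper factors vary only inside $B(c_v,r_j/2)$. This proves the Hessian bound.

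We turn to the gradient. For $t\le0$, we have $\partial_tf=-1$. For $0\le t\le1$, the same holds if $\|y\|\le1$; otherwise the radial derivative is at least $\delta/\sqrt2$. For $t\ge T$, we have $\partial_tf=1$ outside the exceptional set.

For $1\le t\le T$, put $\Phi=\int_0^t\beta(t-s)\chi_s\,ds$. We may assume $\|\nabla_y\Phi\|\le\delta$, since otherwise $\|\nabla_yf\|\ge\delta$. Write
$$\nabla_y\Phi=An_1+Bn_2,\qquad A,B\ge0,$$
where $n_1,n_2$ are the unit vectors along $y-c_v$ and $y-\gamma$. The term $A$ comes from the $X$-factors, and $B$ from the factors $\chi(h/\rho)$. Then
$$\partial_t\Phi=m(h)+Z+O(A+B),\qquad m(h)=\int_0^1\beta'(u)\,\chi\!\left(h/\sqrt{1+u}\right)du.$$
The term $Z\ge0$ comes from $\phi'$. It is nonzero only if $h\ge\sqrt{\tau_j/2}$, in which case $m(h)=1$.

*Case 1: $AB=0$ or $n_1=n_2$.* Then $A+B\le\delta$. On the compact set where $m(h)\in[1/4,3/4]$, the layers of age at most $1$ contribute at least a positive constant to $A+B$. For small $\delta$ this set is excluded, and $|\partial_tf|\ge1/2-C\delta$.

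*Case 2: $A,B>0$ during the closing of $v$.* Here
$$r_j<\|y-c_v\|<3r_j,\qquad\sqrt{\tau_j/2}\le h\le3\sqrt{\tau_{j+1}}.$$
Thus $\gamma$ is on the linear part of its ramp. The vector $y-c_v$ is within $r_j/3$ of a positive multiple of $\gamma'$, so $\langle\gamma',n_1\rangle\ge1/40$. All varying factors have $\rho\ge\sqrt{\tau_j/8}$. Using $\|An_1+Bn_2\|\le\delta$, we obtain
$$\partial_t\Phi\ge1-B\langle\gamma',n_2\rangle-\frac{C(A+B)}{\sqrt{\tau_j}}\ge1+\frac A{40}-\delta-\frac{C(2A+\delta)}{\sqrt{\tau_j}}\ge1-2\delta .$$
Hence $\partial_tf\ge1-4\delta$. ∎

### A.2 The oracle

During a closing, an owned layer satisfies
$$1-\chi_s=\phi(1-X)+(1-\chi(h/\rho))[1-\phi(1-X)].$$
Split $\nabla f$ into a deterministic field and the following *pieces*. Each piece is supported in the time interval stated. On that interval it is bounded by a majorant $\Lambda$, and $\Lambda\ge1$ wherever $\Lambda\neq0$.

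- The *room piece* of a non-root node $v$ lives on $[s_v,e_v)$. It collects the terms $\phi(1-X)$, together with the unowned layers during the opening. It depends only on $c_v$, and
$$\Lambda=C\tau_{j+1}\|y-c_v\|^{-1}\mathbf 1\{\|y-c_v\|\le4r_j\}.$$
- The *tube piece* of $v$ lives on its closing and collects the terms containing $1-\chi(h/\rho)$. For $\|y-c_v\|\ge r_j$, take $\Lambda=C\sqrt{\tau_{j+1}}\,\mathbf 1\{h\le3\sqrt{\tau_{j+1}}\}$. For $\|y-c_v\|<r_j$, owned layers contribute nothing, because $X=0$ and either $\phi=1$ or $\gamma=c_v^+$. There take $\Lambda=C\sqrt{\tau_j}\,\mathbf 1\{h\le3\sqrt{\tau_j}\}$.
- The tube piece of the root extends from its closing to time $2T$, with $\Lambda=C\sqrt T\,\mathbf 1\{h\le3\sqrt T\}$.

Each $t$ lies in the time intervals of at most two pieces per level.

Given $\sigma\ge0$, put $\bar\sigma=\max\{\sigma,1\}$. Independently for each piece of level $j$, the oracle *reveals* it with probability
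$$p=\min\{1,\tau_j^{0.001}\Lambda^2/\bar\sigma^2\}.$$
It returns the deterministic field plus each revealed piece divided by its $p$.

This oracle is unbiased. It is exact if $t\le0$ or $\sigma\le1$. Otherwise its variance is at most $2\sigma^2\sum_j\tau_j^{-0.001}\le\sigma^2$.

Attach $t_v$, and the variable $\xi$ that defines $c_v^+$, to the last leaf of $v$. Let $\mathcal G_k$ be generated by the variables attached to leaves $1,\dots,k$. The *index* of a tube piece is the last leaf of its node. The index of a room piece is the number of leaves before its node. A piece of index $k$ and its majorant are $\mathcal G_k$-measurable.

**Lemma 2.** Fix a point and a piece of level $j$ and index $k'>k$. Unless it is the tube piece of leaf $k+1$,
$$(k'-k)\,\mathbb E[\Lambda^2\mid\mathcal G_k]\le C\tau_j^{-0.006},$$
where $C$ does not depend on $\tau_*$.

*Proof.* Suppose first that leaf $k+1$ precedes the node $v$ of the piece. Let $i>j$ be the level of their lowest common ancestor. The site of the child that contains $v$ is still random, so $c_v$ has conditional density at most $Cr_i^{-11}$. The same bound holds for $\gamma(t)$; when $i=j+1$, use the endpoint with weight at least $1/2$.

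Both squared majorants are bounded by functions of $y-c_v$ or $y-\gamma(t)$ whose integral is at most $C\tau_{j+1}^2r_j^9$. Also $k'-k\le\tau_i$, and $\tau_ir_i^{-11}$ decreases in $i$. The first bound in (1) now applies.

Otherwise the piece is a tube piece, $j\ge1$, and $v$ contains leaf $k+1$. Then $k'-k\le\tau_j$, and $c_v^*,c_v^+,t_v$ are still random and conditionally independent.

If $\|y-c_v\|<r_j$, then $\Lambda\ne0$ requires $\lambda\le1/2$. Integrating over $c_v^*$ gives $\mathbb E[\Lambda^2\mid\mathcal G_k]\le C\tau_j^{6.5}r_j^{-11}$. The same bound holds everywhere for the root.

If $\|y-c_v\|\ge r_j$, then $\Lambda\neq0$ requires $\lambda\ge r_j/r_{j+1}$. On $[r_j/r_{j+1},1/2]$, the variable $\lambda(t-t_v)$ has density at most $1$. Integrating first over $c_v^+$ gives
$$\mathbb E[\Lambda^2\mid\mathcal G_k]\le\frac{C\tau_{j+1}^{6.5}}{r_{j+1}^{11}}\left(1+\int_{r_j/r_{j+1}}^{1/2}\lambda^{-11}d\lambda\right)\le\frac{C\tau_{j+1}^{6.5}}{r_j^{10}r_{j+1}}.$$
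The other two bounds in (1) finish the proof. ∎

### A.3 Proof of Theorem 1

Keep a counter, initially $0$. After each query, raise it to the largest revealed index if that is larger. If it is below $n$ and has not changed for $N_0=\lceil\bar\sigma^2\rceil$ queries, raise it by one.

Fix $k$, and consider the auxiliary run in which pieces of index above $k$ are never revealed. Given $\mathcal G_k$, its queries are independent of the remaining variables. It agrees with the real run until the counter exceeds $k$. The real queries made at counter value $k$ are thus among the first $N_0$ such queries of the auxiliary run.

By Lemma 2, the expected increase from value $k$ caused by the pieces covered by that lemma is at most
$$CN_0\bar\sigma^{-2}\sum_j\tau_j^{-0.005}\le1/50,$$
provided $\tau_*$ is large. Fix such a $\tau_*$.

The tube piece of leaf $k+1$ raises the counter by one. It is revealed with probability $O(\bar\sigma^{-2})$ per query. After $N$ queries, the expected counter is therefore at most $n/50+O(N/\bar\sigma^2)$. For $N=c'\bar\sigma^2T$ with $c'$ small, the counter reaches $n$ with probability at most $1/25$.

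If the counter stays below $n$, the output equals that of the auxiliary run for $k=n-1$, which is independent of $c^*_{\rm root}$. That output lies in the exceptional set of Lemma 1 with probability at most $C(\sqrt T/r_J)^{11}\le1/25$. By Markov's inequality, an algorithm that makes at most $N/10$ queries in expectation has $\|\nabla f(\hat x)\|\ge\delta/2$ with probability at least $0.8$.

Finally, set $G=4\epsilon/\delta$, $\ell=CG/L$ and
$$F(x)=G\ell\,f\big((-T,0)+(x-x_0)/\ell\big),\qquad G\ell(3T+1)=\Delta .$$
Then $F$ satisfies Assumption 2 and $T\asymp L\Delta/\epsilon^2$. Noise occurs only at distance at least $\ell T\asymp\Delta/\epsilon$ from $x_0$. Assumption 1 therefore holds with $\sigma^2=(B_v^2\ell^2T^2+b_v^2)/G^2$.

Some realization has $\mathbb E\|\nabla F(\hat x)\|\ge1.6\epsilon$ unless the algorithm uses $\Omega((1+\sigma^2)T)$ queries. This is the stated bound. ∎

## Appendix B: Proof of the Upper Bound in Section 5

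We use the normalization of Section 4. In cost bounds and expected counts, $\lesssim$ hides constants and powers of $\log T$.

### B.1 Costs of the routines

All segments used have length $O(\sqrt T)$. The estimator of $f(v)-f(u)$ therefore has variance $O(\sigma^2\|v-u\|^2)$. By median-of-means, accuracy $a$ costs $\lesssim\|v-u\|^2/a^2+1/a$, with any inverse-polynomial failure probability.

We analyze the *idealized* algorithm, in which an inaccurate estimate is replaced by the exact value. The real and idealized runs coincide with probability at least $1-T^{-3}$.

To test many cells of side $w$, link their vertices through the corners of their dyadic ancestors, and estimate each link once. If the cells occupy $N_s$ dyadic cubes of side $s$, the cost is
$$\lesssim\sum_{s\ge w}N_ss^2/w^4.\tag{2}$$
The sum runs over dyadic $s$ up to the distance from the anchor.

Smoothness gives two facts.

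- **(F1)** A cell of side $w$ that contains a point with $f\le\ell$ has a vertex with $f\le\ell+2w^2$, so it is low for $\ell$ if tested. To see this, round the point to a random vertex without bias. Conversely, a low vertex has $f\le\ell+4w^2$.
- **(F2)** If $f(z)\le\ell$, then $f\le\ell+w^2$ on a half of $B(z,w)$, and hence on a ball of radius $w/2$.

Let $\mathcal H(S)=\inf\sum\rho_i^9$, taken over covers of $S$ by balls of radii $\rho_i$. We call this the *content* of $S$. Frostman's lemma [10, Chapter 8] states that, for compact $S$, the content is comparable to the largest mass of a measure $\nu$ on $S$ with $\nu(B(z,r))\le r^9$ for all balls.

**Lemma 3 (Planes).** Throw $\kappa$-planes through $B(u,\rho)$, with $\kappa\le\rho^9$.

(a) A compact set $S\subset B(u,\rho)$ with $\mathcal H(S)=\Omega(\kappa)$ is within distance $1$ of a plane, except with probability $e^{-\Omega(\log^2T)}$.

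(b) Consider cells of side $w$ in $B(u,C\rho)$. Suppose each is within $O(w)$ of a ball of radius $w/2$ contained in a fixed set of content at most $K$. For $s\ge w$, the probed cells satisfy $\mathbb EN_s\lesssim(K/\kappa)(1+K^{2/9}/s^2)$. Apart from the link to the anchor, testing them has expected cost
$$\lesssim\left[K^{11/9}/\kappa+(K/\kappa)^{9/11}\rho^2\right]/w^4 .$$

*Proof.* (a) Take a Frostman measure of mass $m=\Omega(\kappa)$. Let $Y$ be the mass within distance $1$ of one plane. Then $\mathbb EY=m(2\rho)^{-9}$. Two points $z,z'$ are both that close with probability at most $C\rho^{-9}\min\{1,\|z-z'\|^{-9}\}$. Summing over dyadic distances gives $\mathbb EY^2\le Cm\rho^{-9}\log T$. Hence $\mathbb P(Y>0)=\Omega(m\rho^{-9}/\log T)$, and independence gives the claim.

(b) The cells can be covered by balls with radii $\rho_i\ge w$ and $\sum\rho_i^9\le CK$. Indeed, take a near-optimal cover of the fixed set and enlarge its balls of radius at least $w$. Each remaining cell is near smaller balls of total weight $\Omega(w^9)$, and each small ball is charged $O(1)$ times.

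In expectation, $\lesssim\rho_i^9/\kappa$ planes pass near ball $i$. Each accounts for $O(1+\rho_i^2/s^2)$ cubes of side $s$. This bounds $\mathbb EN_s$. Now apply (2), together with $N_s\le C(\rho/s)^{11}$ and
$$s^2\min\{(\rho/s)^{11},K/\kappa\}\le(K/\kappa)^{9/11}\rho^2.\qquad∎$$

By (F1) and (F2), part (b) applies to each stage of Sieve after the first, with the set $\{f\le\ell+17w^2\}\cap B(u,C\rho)$. The first stage tests $O(1)$ cells. If the set $S$ in part (a) lies in $\{f\le\ell\}$, then Sieve returns a point within $4\sqrt a$ of $S$.

**Lemma 4 (Exploration).** Suppose Explore$(p,a,\rho)$ has reached mass $M$. Then
$$\mathcal H\big(\{f\le f(p)+5a\}\cap B(p,C\rho)\big)=\Omega(M).$$
Its cost so far is
$$\lesssim\frac{\rho^2}{a^2}+\frac{M^{10/9}}{a^6}+\max_s\frac{s^2}{a^2}\min\left\{\frac{\rho^{11}}{s^{11}},\frac M{sa^4}\right\}.$$
The last term is at most $(M/a^4)^{9/10}\rho^{11/10}/a^2$.

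*Proof.* Cells are added only outside full cubes, so a dyadic cube of side $s$ never has mass above $s^9$. Spread the mass of each cell over the ball that (F2) provides at a low vertex. Up to a constant, this is a Frostman measure, which proves the first claim.

At most $M/s'^9$ cubes of side $s'$ become full. The $O(s)$-neighborhoods of the boundaries of those with $s'\ge s/10$ therefore meet $O(M^{10/9}/s^{10})$ cubes of side $s$.

Consider a cell of $E$ outside these neighborhoods and farther than $Cs$ from $p$. When it was added, the hull was connected. A chain of full cubes of side below $s/10$ then joined it to a point at distance $s$. A full cube of side $s'$ has mass at least $s'a^4$, so this chain has mass $\Omega(sa^4)$.

Every tested cell is in one of those neighborhoods or within $O(s)$ of $E$. Therefore
$$N_s\le C\left(1+M^{10/9}/s^{10}+M/(sa^4)\right).$$
Combine this with $N_s\le C(\rho/s)^{11}$ and (2). ∎

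### B.2 Reduction to a limiting profile

It suffices to find $n$ such that, for all large $T$, idealized SIFT$_n$ makes at most $T^{1-1/n^2}$ iterations in expectation. Each iteration has expected cost $\lesssim1$. Stop at twice the resulting cost bound, and restart $O(\log T)$ times. The failure probability is then $O(T^{-3})$, and every possible output has gradient $O(T^2)$. This gives Theorem 2 with $\eta=1/n^2$. For bounded $T$, gradient steps suffice.

Suppose that no such $n$ exists. For each $n$, take a violating instance and put $U=T^{1/n}$. Choose $T=T_n$ so large that all constants and logarithmic factors associated with $n$ are at most $U^{1/n}$. From now on, $o(1)$ refers to $n\to\infty$.

The *gain* of steps 1–3 is the decrease in $f$, or $T$ if they halt the algorithm. Call a point *hard* if the expected gain there is at most $U^{2/n}$. Any prescribed choice of boundedly many random parameters has probability $U^{-o(1)}$. Hence:

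> **(H)** From a hard point, an attempt with budget $\tau$ that gains $g$ with probability $\varpi$ satisfies $g\varpi\le\tau U^{o(1)}$.

The total gain is at most $2T$, so the expected number of non-hard iterates is at most $2TU^{-2/n}$. Some run therefore contains a set $\mathcal X$ of $TU^{-o(1)}$ hard iterates. Fix this run. Its iterates satisfy
$$f(x_j)+\|x_j-x_i\|/100\le f(x_i)-(j-i)\qquad(i<j).\tag{3}$$
All probabilities below refer to fresh executions of the routines.

For the first $n$ pairs of positive rationals $(r,y)$, sort the points $p\in\mathcal X$ by the value, up to a factor $2$, of
$$\mathcal H\big(\{f\le f(p)+U^y\}\cap B(p,U^r)\big).$$
Keep the largest class, which still has $TU^{-o(1)}$ points. Along a subsequence, these contents equal $U^{c^\circ(r,y)+o(1)}$ uniformly on $\mathcal X$. For real $r,y>0$, define
$$c(r,y)=\inf\{c^\circ(r',y'):r'>r,\ y'>y\}.$$

This function is nondecreasing and right-continuous. For all radii $U^{r+o(1)}$ and heights $U^{y+o(1)}$, the content is at most $U^{c(r,y)+o(1)}$. By diagonalization, suitable radii and heights of this form attain the bound for all $p\in\mathcal X$. Also $c(r,y)\le9r$, with equality for $y\ge2r$ by (F2).

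### B.3 Sublevel sets near hard points are large

**Lemma 5.** For every $r>0$, we have $c(r,1.225r)\ge7.51r$.

*Proof.* Fix $p\in\mathcal X$ and $0<\theta\le10^{-4}$. Take $H\asymp U^r$ and $m\asymp H^\theta$, and put $s_0=H^{0.71}$.

*Step 1: Walk can abort.* Each round costs $\lesssim H^{0.999}$. For scales $s\le s_0$, this follows from Lemma 4 and $6.289+0.71-6=0.999$. For $s>s_0$, the connected hull meets $O(1+H^{2.11}/s)$ cubes of side $s$. We may thus replace $M/a^4$ by $H^{2.11}$, and $0.9\cdot2.11+1.1-2=0.999$.

Completing all rounds gains at least $mH$ at cost $\lesssim H$, and the proposal is accepted.

Suppose instead that a complete exploration finds no next point. By (F1), the first $10H$ gradient steps from $p_i$ stay in the hull. Later iterates have $f\le f(p_i)-10H$, so they lie in no tested cell. They are therefore confined to one full cube, whose side is below $H$.

The gradient on this cube is $O(H)$, since otherwise it would have nearly constant direction and the steps would leave. So $f$ varies by $O(H^2)$ there, and the algorithm halts within $O(H^2)$ steps.

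By (H), both of these outcomes have vanishing probability. Fix an execution of Walk that aborts, say in round $j$ with cell set $E_j$. Call the explorations of this execution *fine*, and the exploration of Leap *coarse*.

*Step 2: a complete coarse hull contains every fine hull.* We use induction along Walk. By (F1), a complete coarse hull contains each coarse cell that touches it and has a point of $\{f\le f(p)\}$ in the exploration ball. This covers the initial gradient steps, each added fine cell, and each point $p_i$.

Now let a cube $Q$ become full in a fine exploration, and suppose it lies in no full coarse cube. The maximal full coarse cubes inside $Q$ cover its fine cells. The ninth powers of their sides therefore sum to at least $\operatorname{side}(Q)^9$. This makes $Q$ full in the coarse exploration, a contradiction.

*Step 3: Leap succeeds unless it aborts.* Put $K=H^{7.51}$. By Lemma 4, the coarse exploration costs $\lesssim H^{0.999+2\theta}$. Suppose it is complete. Its hull has content $O(K)$ and volume at most $K^{11/9}$.

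If $E_j$ reached its mass limit, then (a) probes a cell of $E_j$, by Lemma 3. The expected cost of (a) is $\lesssim H^{0.89}+H^{0.999+2\theta}$.

Otherwise $E_j$ occupies $H^{1.4}$ cubes of side $s_0$. Its full cubes have side below $H^{0.7}$. The chain argument of Lemma 4 shows that $\Omega(H^{1.4})$ cubes of side $s_0$ each have fine mass $\Omega(s_0H^4)=\Omega(H^{4.71})$. At most $K^{11/9}/s_0^{11}\le H^{1.37}$ of them lie in full coarse cubes. So (b) probes a cell of $E_j$ with constant probability.

A cube eligible in (b) has coarse mass $M_Q$ between $H^{5.51}$ and $s_0^9$, so there are at most $H^2$ such cubes. By Lemma 3, each costs $\lesssim H^{2\theta}+M_Qs_0^2/H^{6.71}$. The expected total is $\lesssim H^{0.6+2\theta}+H^{0.82}$.

Every cell of $E_j$ has a vertex $z$ with $f(z)+\|z-p\|/100\le f(p)-10H$. Given a complete exploration, Leap therefore gains at least $H$ with constant probability, at cost $\lesssim H^{0.9992}$.

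By (H), the coarse exploration must sometimes reach its mass limit. Lemma 4 then gives $c((1+\theta)r,1.225r)\ge7.51r$. Let $\theta\downarrow0$. ∎

### B.4 The exponent of Search

For $0<R\le x$, an *$(R,x)$-configuration* is a sequence of tuples $(u,\ell,a,P)$, indexed by a subsequence of $n$, such that:

- $a=U^{x'+o(1)}$ for some $x'\ge x$;
- $P\subset\mathcal X$ is nonempty and lies within $U^{R+o(1)}$ of $u$;
- $\ell-3a\le f(p)\le\ell-a$ for all $p\in P$.

The anchor may be any point within $aU^{o(1)}$ of $u$.

Call $s$ *admissible* if there is a $J$ with the following property. On every such configuration, Search$_J(u,\ell,a)$ with budget $U^{s+o(1)}/|P|$ returns, with probability $U^{-o(1)}$, a point within $aU^{o(1)}$ of $u$. This must hold for arbitrary accurate estimates.

Let $\omega(R,x)$ be the infimum of the admissible $s$. It is nonincreasing in $x$. Put $\omega(R)=\omega(R,R)$, and define
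$$\Gamma(R,y,\kappa)=\sup_{y'\ge y}\max\left\{0,\ \tfrac{11}9c(R,y')-\kappa-2y',\ \tfrac9{11}\big(c(R,y')-\kappa\big)+2R-2y'\right\},$$
$$N_y(r,R)=c(R,y)-c(r,y)+2\big(c(R,y)/9-r\big)_+ .$$

**Lemma 6.** We have $2R\le\omega(R)\le18R$. Every $(R,x)$-configuration satisfies $|P|\le U^{\omega(R)/2+o(1)}$.

*Proof.* Let $s$ be admissible for $(R,R)$, and let $\theta>0$ be small. Every point returned by Search has $f\le\ell+4a$.

Put $x=R+\theta$. Some interval of values of length $U^x$ contains $U^{x-o(1)}$ points of $\mathcal X$. Let $p_0$ be the earliest. By (3), the later half lie within $100U^x$ of $p_0$ and satisfy
$$f(p)+\|p-p_0\|/100\le f(p_0)-U^{x-o(1)}.$$
At least $U^{x-12\theta-o(1)}$ of them share a ball of radius $U^R$ and a value band of width $a\asymp U^R$. A search from $p_0$ draws a suitable pair $(u,\ell)$ with probability $U^{-12\theta-o(1)}$, and links $u$ to $p_0$ at cost $U^{2\theta+o(1)}$. If it succeeds, its proposal is accepted. So (H) gives
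$$x-12\theta\le\max\{s-x+12\theta,\,2\theta\}.$$
Letting $\theta\downarrow0$ yields $s\ge2R$.

Next, suppose a configuration has $|P|=U^{m+o(1)}$ with $m>R$. Let $p_0$ be its earliest point. By (3) and dyadic pigeonholing, along a subsequence, $U^{m-o(1)}$ of its points lie at depth $U^{x''+o(1)}$ below $p_0$, for some $x''\ge m$. At least $U^{m-\theta-o(1)}$ of these share a band of width $a\asymp U^{x''-\theta}$.

A search from $p_0$, with $u$ near $p_0$, draws a suitable $\ell$ with probability $U^{-\theta-o(1)}$. So (H) gives $x''-\theta\le s-m+\theta$. Hence $m\le s/2$.

Finally, mode 1 with $\kappa=1$ succeeds on every configuration at cost $U^{9R+o(1)}$. The preceding argument with this budget gives $m\le9R$. Thus $18R$ is admissible. ∎

**Lemma 7.** For $0<r<R\le x$,
$$\omega(R,x)\le\tfrac12\omega(R)+\Gamma(R,x,c(R,y))\qquad(y<x),\tag{4}$$
$$\omega(R,x)\le\max\left\{\tfrac12\omega(R)+\Gamma(R,y,c(r,y)),\ \omega(r,x)+N_y(r,R)\right\}\qquad(y\le2r),\tag{5}$$
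$$\omega(R)\le\omega(r)+11(R-r).\tag{6}$$

*Proof.* Fix a configuration with exponent $x'$. By Lemma 6, a cost $U^{g+o(1)}$ fits the budget for $s=g+\omega(R)/2$.

For (4), the set $\{f\le\ell\}$ has content at least $U^{c(R,y)-o(1)}$ near any $p\in P$. Use mode 1 with this value of $\kappa$. By Lemma 3, it succeeds with cost exponent at most $\Gamma(R,x',c(R,y))$. If $\sqrt a$ exceeds the search radius, enlarge the radius to $\sqrt a$; then only $O(1)$ cells are tested.

For (5) with $y<x'$, the same argument applies with the content exponent $c(r,y)$. Suppose then that $y\ge x'$. Choose $\rho'=U^{r+o(1)}$ and $b=U^{y+o(1)}$ that attain the content $\kappa=U^{c(r,y)-o(1)}$, with $\rho'\ge\sqrt b$. By dyadic pigeonholing, some $M$ cells of side $\rho'$ each contain at least $|P|U^{-o(1)}/M$ points of $P$.

Use mode 2. By Lemma 3, its Sieve has cost exponent at most $\Gamma(R,y,c(r,y))$, and all $M$ cells are listed with high probability. The expected length of the list is at most $U^{N_y(r,R)+o(1)}$.

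After thinning, one of the $M$ cells remains with constant probability. Give each recursive call the budget $U^{s+o(1)}M/|P|$, where $s$ is admissible for $(r,x)$. The expected total cost of the calls is at most $U^{s+N_y(r,R)+o(1)}/|P|$. Markov's inequality turns these expected costs into budgets, losing a factor $U^{o(1)}$. This proves (5).

Mode 3 lists $U^{11(R-r)+o(1)}$ cells at no cost, and gives (6) in the same way. ∎

### B.5 Proof of Theorem 2

We show that Lemmas 5–7 are inconsistent.

**An extremal scale.** Put $z(R)=\omega(R)-2R\in[0,16R]$. For $\beta\in[1/3,1/2]$, let $k=k(\beta)$ be the least number such that
$$\tfrac{11}9c(R,y)-2y\le D(R):=(1+k)R+\beta z(R)\qquad\text{for all }y\ge R>0.$$
Then $k\le8$, and $k$ is Lipschitz in $\beta$. Substitute this bound into $\Gamma$ and use $20\beta/11\ge1/2$. For $y\ge R$, this gives
$$\Gamma(R,y,\kappa)\le\max\left\{0,\ D(R)-\kappa+\tfrac2{11}\left(\kappa-\Psi(R,y)-\tfrac12z(R)\right)_+\right\},\tag{7}$$
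where $\Psi(R,y)=((20k-101)R+40y)/11$. The right side is nonincreasing in $\kappa$.

Let $\alpha=40/49$ and $\gamma=7.51\alpha=6.13061\ldots$. Lemma 5 and (4) give
$$\omega(r,x)\le\tfrac12\omega(r)+\Gamma(r,x,\gamma x)\qquad(\alpha x\le r\le x).\tag{8}$$
Taking $r=x$ and using (7), we get $k\ge\gamma-\frac2{11}\big(\gamma-\frac{20k-61}{11}\big)_+$. Hence $k\ge5.98$.

By the intermediate value theorem, we may choose $\beta$ so that
$$\beta=\max\{1/3,\,q/9\},\qquad q:=10-k\in[2,4.02].$$
Put
$$\vartheta=\tfrac12+\beta\in[\tfrac56,0.95],\qquad e=\tfrac2{11}\left(q-\tfrac{29}9\right)_+\le0.15 .$$
For $\alpha x\le r\le x\le1$, we have $\frac2{11}(\gamma x-\Psi(r,x))_+\le0.27(6.74-k)_+\le1.5e$. So (8) becomes
$$\omega(r,x)\le\max\left\{\tfrac12\omega(r),\ (2+k)r+\vartheta z(r)-\gamma x+1.5e\right\}.\tag{9}$$

Fix $\mu=10^{-4}$, and let $\delta>0$ be much smaller. Choose $r_0$ and $y\in[r_0,2r_0]$ at which the inequality defining $k$ is tight up to $\delta y$. The restriction $y\le2r_0$ is harmless because $c(r_0,2r_0)=9r_0$. Lemmas 5–7 are homogeneous, so we may rescale all exponents to make $y=1$. Then $r_0\in[1/2,1]$.

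Write $c(R)=c(R,1)$ and $N=N_1$. *Below we suppress additive errors $O(\delta)$. They have absolute constants and are never summed over a grid.*

Put $v=D(r_0)+2=\frac{11}9c(r_0)\le11r_0$ and $g=v-\omega(r_0)$. From $v\ge2+(1+k)v/11$, we get $v\ge22/q$. Also,
$$\beta g=2+(1+k-2\beta)r_0-(1-\beta)v\ge2+(9\beta-q)v/11 .$$
Therefore
$$g\ge18/q,\qquad\text{and}\qquad g\ge6+3(k-7)v/11\quad\text{if }k\ge7.\tag{10}$$

Since $c(R)\le9R$, the function $N$ has two properties. First, $N(r,R)\le\frac{11}9(c(R)-c(r))$. Second, its sum over the steps of a partition $(R_i)$ of $[r,R]$ is at most $N(r,R)$. The latter follows from
$$\sum_i\big(\min\{R_{i+1},c(R)/9\}-R_i\big)_+\le\big(c(R)/9-r\big)_+ .$$

**Claim.** Let $\lambda(x)=k+e-(1+k/2)(1-x)$. At every grid point $x=r_0+i\delta\le1$,
$$c(x)\ge\lambda(x)+\tfrac12z(x)+\mu.\tag{11}$$

Suppose that $x$ is the first grid point at which (11) fails, and put $K=c(x)$.

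*Step 1: sieving is cheap, so the content must grow.* For grid points $R\in(r_0,x]$, define
$$S(R)=\tfrac12\omega(R)+\Gamma(R,1,c(R-\delta)).$$
By (6) and the minimality of $x$, we have $c(R-\delta)\ge\lambda(R)+z(R)/2+\mu$. Checking $R=1/2$ and $R=1$ shows that $\lambda(R)-\Psi(R,1)\le5.5e$ on $[1/2,1]$. Thus (7) gives
$$S(R)\le\tfrac12\omega(R)+\max\left\{0,\ (1+k)R-\lambda(R)+e-\tfrac9{11}\mu\right\}<\omega(R).\tag{12}$$
The strict inequality uses $\lambda(R)-e\ge kR$ and $\omega(R)\ge2R$.

By (5), it follows that $\omega(R)\le\omega(R-\delta)+N(R-\delta,R)$, with no error term. Summing gives, for all grid points $R\in[r_0,x]$,
$$\tfrac{11}9c(R)\ge2R+z(R)+g.\tag{13}$$
In particular, $c(R)\ge c_*(R)+z(R)/2$, where $c_*(R)=\frac9{11}(2R+18/q)$.

The difference $c_*-\lambda$ is decreasing. If $k\ge7.5$, then $c_*(1)-\lambda(1)>0.02$, so (11) holds at $x$. We may therefore assume $k<7.5$.

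*Step 2: reduction to one inequality.* Let $r$ be the first grid point with $r\ge\alpha x$. Iterating (5) gives
$$\omega(x)\le\max\left\{\omega(r,x)+N(r,x),\ \max_{r<R\le x}\,[S(R)+N(R,x)]\right\}.$$
Insert (9) and (12). We show that all resulting terms but one are smaller than $\omega(x)=2x+z(x)$. This is already known for $S(x)$ and $\omega(x)/2$.

For $r\le R<x$, the minimality of $x$ gives
$$K-c(R)\le(1+k/2)(x-R)+\tfrac12\big(z(x)-z(R)\big).$$
Since $R\ge\alpha x$, it follows that
$$\tfrac12\omega(R)+N(R,x)\le R+5.81(x-R)+\tfrac{11}{18}z(x)\le1.9x+z(x).$$
The other branch of (12), plus $N(R,x)$, is at most
$$2x+\tfrac{11}{18}z(x)-\tfrac12\mu+\Big[2\big(\lambda(x)/9-R\big)_+-(k/2-1)(1-x)\Big].$$
Again using $R\ge\alpha x$, the bracket is at most $\frac29(k+e-9\alpha)_+<0.04$. It can be positive only if $k>7.34$ and $R<5/6$. In that range, $c_*(R)-\lambda(R)>0.1$. Using (13) for $c(R)$ then lowers the bound by more than $0.09$, which absorbs the bracket.

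Only the second branch of (9) remains, so
$$2x+z(x)\le N(r,x)+(2+k)r+\vartheta z(r)-\gamma x+1.5e.\tag{14}$$
In the next two steps we substitute $K<\lambda(x)+z(x)/2+\mu$ into consequences of (14). The coefficient of $K$ is always below $2$, so the $z(x)$ terms can be dropped.

*Step 3: the case $r=r_0$.* Here
$$N(r,x)\le\tfrac{11}9K-v,\qquad(2+k)r+\vartheta z(r)=\tfrac12(v-g)+v-2,\qquad v\le\tfrac{11}9K .$$

If $k\ge7$, then (10) and (14) give
$$(2+\gamma)x+5\le(18-k)\lambda(x)/6+2\mu .$$
At $x=0$, the right side is below $4.82$. At $x=1$, it is at most $13.125+2\mu$, while the left side exceeds $13.13$. Both sides are affine in $x$, so this is impossible.

If $k<7$, then (10) and (14) give
$$\left(\frac9q+\frac{11q}{12}-\frac{16}3\right)+x\left(\frac{11q}{12}+\gamma-9\right)-\frac{10}3e\le2\mu .$$
The first bracket exceeds $0.41$ by the AM–GM inequality. The second is at least $-0.12$, and it is at least $5e$ when $e>0$. Since $x\in[1/2,1]$ and $e\le0.15$, this is also impossible.

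*Step 4: the case $r=\alpha x+O(\delta)$.* Bound $z(r)$ by (13). Then use $11\vartheta/9>1$, $c(r)\le K$ and $g\ge18/q$. Inequality (14) becomes $F(x)\le2\mu$, where
$$F(x)=(2+\gamma)x-(2+k-2\vartheta)\alpha x+\frac{18\vartheta}q-1.5e-\frac{11\vartheta}9\lambda(x)-2\left(\frac{\lambda(x)}9-\alpha x\right)_+ .$$
The slope of $F$ is at most $8.14-4.88-4.06+0.75<0$. It thus suffices to show $F(1)>0.002$.

If $q\le3$, then $\vartheta=5/6$ and $e=0$. By AM–GM,
$$F(1)\ge\min\left\{\frac{15}q+1.8348q-10.49,\ \frac{15}q+2.057q-11.08\right\}>0.002 .$$

If $q\ge3$, then $\vartheta=\frac12+\frac q9$ and $\lambda(1)<9\alpha$. Therefore
$$F(1)\ge\frac9q+0.2508q+0.1358q^2-4.961-0.49\left(q-\tfrac{29}9\right)_+ .$$
For $q\le29/9$, use $9/q\ge6-q$ to get
$$F(1)\ge0.1358q^2-0.7492q+1.039>0.005 .$$
For $q>29/9$, use $9/q\ge5-25q/36$ to get
$$F(1)\ge0.1358q^2-0.9337q+1.617>0.01 .$$
Every case is contradictory, which proves the claim.

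**Conclusion.** Let $R$ be the first grid point above $1$. By (11) and (6),
$$c(R,1)\ge k+e+\tfrac12z(R)+\mu .$$
Apply (4) with $x=R$ and $y=1$, and bound $\Gamma$ by (7) as in (12). Restoring the error term, we obtain
$$\omega(R)\le\tfrac12\omega(R)+R-\tfrac9{11}\mu+O(\delta).$$
For small $\delta$, this gives $\omega(R)<2R$, contrary to Lemma 6. The sequence of violating instances in Section B.2 therefore cannot exist, and Theorem 2 follows. ∎
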